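# Game of Coding With a Persistent Adversary: The Lifetime of the Invariant Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game of coding, a data collector (DC) estimates a number in $[-M,M]$ from two reports, one honest and one adversarial. Existing methods for facing an unknown adversary repeat the game many times. They rely on an invariant curve that ties the mean squared error to the probability of acceptance, and that curve is derived for a DC that cannot tell which node is lying.

We determine how far, and how soon, the DC can improve on this curve when the same node is adversarial in all $T$ rounds. We assume uniform data, a fixed acceptance threshold, and a known symmetric honest noise density with support $[-1,1]$, and we let $M\to\infty$. If the adversary's noise is independent of the data, the curve is optimal for $T\ll M$, and for $T\gg M$ it falls to the curve of a DC that knows the adversary's identity. If the noise may depend on the data, we find the exact limit curve in each range $M^{2k}\ll T\ll M^{2k+2}$. It is governed by the real zeros of multiplicity at most $k$ of the honest noise's characteristic function. In this second model, the original curve survives for all horizons and thresholds if and only if there are no real zeros. For uniform noise it drops once, at $T$ of order $M^2$, and we give a noise for which it drops at every even power of $M$.

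## I. Introduction

Error correction needs enough honest participants. With two nodes, one of them adversarial, a decoder can see that the reports disagree but cannot tell which to believe. The *game of coding* of Akbari Nodehi, Cadambe and Maddah-Ali [1] makes this case useful by assuming that the adversary is rewarded only when the reports are accepted. The data collector (DC) commits to a threshold $\eta$ on their difference, and the adversary then trades the probability of acceptance against the estimation error.

Akbarinodehi, Moradi and Maddah-Ali [2] consider a DC that does not know the adversary's utility. They use the fact that every best response lies on one curve $c_\eta$, whatever the utilities are. By repeating the game and counting acceptances, their DC learns a nearly optimal threshold. The same curve underlies the regret bounds of [3]. In [4], the adversary's noise is allowed to depend on the data, and this is shown to change nothing for one round with the midpoint estimator.

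All of these works take the one-round game as the benchmark. However, a DC that queries the same two nodes many times might learn which of them is lying, and then move below $c_\eta$. It is not clear that this is possible. Away from the ends of the data range $[-M,M]$, any bounded symmetric noise makes the two reports look exchangeable. One would expect that an adversary who sees the data can behave well near the ends and stay hidden forever, at a cost that vanishes as $M$ grows.

In this paper we show that this expectation is correct exactly when the characteristic function $\hat f$ of the honest noise has no real zeros. For two nodes with fixed roles, a fixed threshold and $M\to\infty$, we prove the following matching upper and lower bounds.

- **Data-independent noise**, as in [2], [3]. The curve cannot be improved in $T\ll M$ rounds. For $T\gg M$, the DC does as well as if it were told the adversary's identity.
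- **Data-dependent noise**, as in [4]. A real zero of $\hat f$ of multiplicity $r$ starts to restrict the adversary at $T$ of order $M^{2r}$, and these are the only restrictions. Thus the one-round equivalence of the two noise models fails under repetition.
- **Examples.** For uniform honest noise, $\eta=4$, data-dependent adversarial noise and acceptance probability tending to one, the error falls from $7/3$ to $5/3$ at $T$ of order $M^2$. No estimator improves on $5/3$ at any horizon. Other honest noises give infinitely many drops, or none.

Hiding by making two explanations of the data indistinguishable is the idea behind symmetrizability [5]. Related conditions for detecting or identifying Byzantine nodes appear in [6] and the survey [7]. Zeros of characteristic functions are classical in dithered quantization, and for uniform noise our restriction is Schuchman's condition [8]. Their multiplicity is known to affect rates in density deconvolution [9], [10]. Our main new ingredient is an attack that hides for the full $M^{2r}$ rounds, in order of magnitude. It is built from a signed, polynomially growing solution of a deconvolution equation.

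Section II formulates the problem and Section III recalls the tools we use. Section IV states the results and examples, and Section V proves them.

**Notation.** Random variables are bold. Measures are finite and nonnegative, and densities are identified with measures. We write $|g|$ for total mass, $\chi(g)=\int\chi\,dg$, and $\hat g(\xi)=\int e^{i\xi z}g(dz)$. The relation $X\ll Y$ means $X/Y\to0$ as $M\to\infty$. Constants $C$ do not depend on $M$ or $T$. In the upper bounds they also do not depend on the adversary's strategy.

## II. Problem Formulation

We scale the bound $\Delta$ on the honest noise to $1$, so our $M$ is the ratio $M/\Delta$ of [2]. The honest noise has a known even density $f$ on $[-1,1]$, with variance $\sigma^2$. As in [2], its distribution function is strictly increasing on $[-1,1]$.

The index $\mathbf J$ of the adversarial node is uniform on $\{1,2\}$ and is **drawn once**. The DC sees which node sent each report. The formulation in [2] does not say whether roles persist between rounds, and this assumption is essential here.

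In round $t\le T$, the data $\mathbf u_t\sim\mathrm{Unif}[-M,M]$ and the noise $\mathbf n_t\sim f$ are independent of each other, of $\mathbf J$, and of the past. The honest and adversarial reports are
$$\mathbf y_{h,t}=\mathbf u_t+\mathbf n_t,\qquad \mathbf y_{a,t}=\mathbf u_t+\mathbf z_t .$$
A strategy $\pi\in\Lambda^{\rm ind}$ chooses $\mathbf z_t$ from $\mathbf J$, the data and reports of earlier rounds, and private randomness. A strategy $\pi\in\Lambda^{\rm dep}$ may also use $\mathbf u_t$. Neither sees $\mathbf n_t$.

Fix $\eta\ge2$. Round $t$ is accepted on the event $\mathcal A_t=\{|\mathbf y_{1,t}-\mathbf y_{2,t}|\le\eta\}$. The estimate $\hat{\mathbf u}_t$ may be any function of the reports up to round $t$. Define
$$\mathsf{PA}(\pi)=\frac1T\sum_t\Pr(\mathcal A_t),\qquad 
\mathsf{MMSE}(\pi)=\inf_{\hat{\mathbf u}}\frac{\sum_t\mathbb E[(\hat{\mathbf u}_t-\mathbf u_t)^2 1_{\mathcal A_t}]}{T\,\mathsf{PA}(\pi)} .$$
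For $\star\in\{\mathrm{ind},\mathrm{dep}\}$, the $T$-round curve is
$$c^{\star}_{\eta,M,T}(\alpha)=\sup\{\mathsf{MMSE}(\pi):\pi\in\Lambda^\star,\ \mathsf{PA}(\pi)\ge\alpha\}.$$
It involves no utility function, and $c^{\rm ind}_{\eta,M,1}$ is the curve $c_\eta$ of [2]. We seek its limit when $M\to\infty$ and $T=T(M)$.

Upper bounds on this curve apply to every adversary, including the myopic one of [2]. The lower bounds use an adversary that takes care to stay hidden.

## III. Preliminaries

For $\mathbf n\sim f$, let
$$\mathsf a(z)=\Pr(|z-\mathbf n|\le\eta),\qquad 
\mathsf v(z)=\mathbb E\Big[\big(\tfrac{z+\mathbf n}{2}\big)^2 1\{|z-\mathbf n|\le\eta\}\Big].$$
These are the acceptance probability and the unnormalized error of the midpoint when the adversary's noise is $z$. Both functions are even, continuous and compactly supported. Moreover $\mathsf v\le B\mathsf a$, where $B=(\eta+2)^2/4$.

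In this notation, the characterization in [1], restated in [2, Sec. III], says that
$$c_\eta(\alpha)=\frac1\alpha\sup\{\mathsf v(g):|g|\le1,\ \mathsf a(g)=\alpha\}+O(\eta^3/M).\tag{1}$$
The supremum is the quantity $h^*_\eta(\alpha)/4$ of those papers.

A DC that knows $\mathbf J$ can instead output $\mathbf y_h-\psi(\mathbf y_a-\mathbf y_h)$ for some function $\psi$. The least error of such a rule is
$$\mathsf v^\circ(g)=\inf_\psi\int\mathbb E\big[(\mathbf n-\psi(z-\mathbf n))^2 1\{|z-\mathbf n|\le\eta\}\big]\,g(dz).$$
We may assume $|\psi|\le1$. The functional $\mathsf v^\circ$ is positively homogeneous and superadditive. The choices $\psi=0$ and $\psi(d)=-d/2$ give $\mathsf v^\circ\le\min(\mathsf a,\mathsf v)$.

Since $\hat f$ is entire and even, its set $Z$ of real zeros is discrete and symmetric, and $0\notin Z$. Let $r(\omega)$ be the multiplicity of $\omega\in Z$. Then
$$\mathbb E[\mathbf n^je^{\pm i\omega\mathbf n}]=0\quad(0\le j<r(\omega)),\qquad \mu_\omega\triangleq\mathbb E[\mathbf n^{r(\omega)}e^{-i\omega\mathbf n}]\ne0.\tag{2}$$

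We also use the following extension of Wiener's Tauberian theorem.

**Fact 1** ([11, Theorems 7.1.2 and 7.2.4]). *Let $I$ be a closed translation-invariant subspace of $L^1(\mathbb R)$. Suppose that the set $Z(I)$ of common zeros of the Fourier transforms of its elements is countable. Then $I$ contains every $h\in L^1(\mathbb R)$ with $\hat h=0$ on $Z(I)$.*

## IV. Main Results

We first define the limit curves.

**Definition 1.** For $k\in\{0,1,\dots,\infty\}$, let
$$Z_k=\{\omega\in Z:r(\omega)\le k\},\qquad \mathcal G_k=\{g:\hat g=0\text{ on }Z_k\}.$$

**Definition 2.** For a convex cone $\mathcal G$ of measures and $0<\alpha<1$, let
$$c_\eta[\mathcal G](\alpha)=\frac1\alpha\sup\big\{\mathsf v(g)+\mathsf v^\circ(g'):\ g\in\mathcal G,\ |g|+|g'|\le1,\ \mathsf a(g)+\mathsf a(g')=\alpha\big\},\tag{3}$$
where $g'$ ranges over all measures. The value at $\alpha=1$ is the left limit. Put $c^{(k)}_\eta=c_\eta[\mathcal G_k]$ and $c^\circ_\eta=c_\eta[\{0\}]$.

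In (3), $g$ is the noise used while the adversary is hidden and $g'$ is the noise used after it is exposed. The supremum is concave in $\alpha$, and feasible pairs can be scaled down. Hence each curve is continuous and nonincreasing on $(0,1]$.

Since $Z_0=\emptyset$ and $\mathsf v^\circ\le\mathsf v$, the curve $c^{(0)}_\eta$ is the limit of the one-round curve (1). The curve $c^\circ_\eta$ is that of a DC that knows $\mathbf J$. They can be far apart: $c^\circ_\eta\le1$, whereas $c^{(0)}_\eta\ge((\eta-1)^2+\sigma^2)/4$.

In the next two theorems, $\eta\ge2$ and $\alpha\in(0,1)$ are fixed and $M\to\infty$.

**Theorem 1** (data-independent noise). *If $T\ll M$, then $c^{\rm ind}_{\eta,M,T}(\alpha)\to c^{(0)}_\eta(\alpha)$. If $T\gg M$, then $c^{\rm ind}_{\eta,M,T}(\alpha)\to c^{\circ}_\eta(\alpha)$.*

**Theorem 2** (data-dependent noise). *Let $k\ge0$ be an integer.*

1. *If $T\ll M^{2k+2}$, then $\liminf c^{\rm dep}_{\eta,M,T}(\alpha)\ge c^{(k)}_\eta(\alpha)$. The bound with $k=\infty$ holds for every $T$.*
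2. *If $T\gg M^{2k}$, then $\limsup c^{\rm dep}_{\eta,M,T}(\alpha)\le c^{(k)}_\eta(\alpha)$. The bound with $k=0$ holds for every $T$. The bound with $k=\infty$ holds if $T$ outgrows every power of $M$.*

*In particular, the limit is $c^{(k)}_\eta(\alpha)$ when $M^{2k}\ll T\ll M^{2k+2}$. For $\eta\ge4$, the upper bounds are achieved, to any fixed accuracy, by an estimator that depends on neither the adversary's strategy nor its utility.*

The upper bounds come from Algorithm 1.

> **Algorithm 1: Estimation with an audit**
>
> **Inputs:** a finite family $\mathcal P$ of functions $\Psi:\mathbb R^2\to\mathbb C$, a level $\beta$, and $\psi:\mathbb R\to[-1,1]$.
>
> Set $S_j^\Psi=0$ for $j=1,2$ and $\Psi\in\mathcal P$. In each round, on receiving $(y_1,y_2)$:
>
> 1. If node $j$ was flagged in an earlier round, output $y_{3-j}-\psi(y_j-y_{3-j})$ when the round is accepted, and skip the remaining steps.
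> 2. Output $(y_1+y_2)/2$ when the round is accepted.
> 3. Add $\Psi(y_j,y_{3-j})$ to each $S_j^\Psi$, whether or not the round is accepted.
> 4. Flag node $j$ if $|y_j|>M+1$ or some $|S^\Psi_j|>\beta T$. If both nodes qualify, flag only node 1.

For Theorem 2 we use, for finitely many $\omega\in Z_k$,
$$\Psi_\omega(y,y')=\mu_\omega^{-1}\,y'\,(y'-y)^{r(\omega)-1}e^{i\omega(y-y')}\,1\{|y|,|y'|\le M+1\}.\tag{4}$$
This statistic has mean zero when $y$ is honest. When $y$ is adversarial and in range, its mean is $e^{i\omega z}$. Its size is $O(M^{r(\omega)})$, which explains the horizon $M^{2r(\omega)}$. The next theorem provides the matching attack.

**Theorem 3** (hidden attacks). *Let $k\in\{0,1,\dots,\infty\}$, let $g\in\mathcal G_k$ be a symmetric probability measure, and let $0<\epsilon<1$. There is an even, compactly supported density $\tilde g$ with*
$$|\mathsf a(\tilde g)-\mathsf a(g)|\le\epsilon,\qquad|\mathsf v(\tilde g)-\mathsf v(g)|\le\epsilon,\tag{5}$$
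*and, for all large $M$, a conditional density $K(u,\cdot)$ for the adversary's report with*
$$K(u,y)\ge(1-\epsilon)\,\tilde g(y-u)\qquad\text{for }|u|\le(1-\epsilon)M,\tag{6}$$
*such that the following holds. If $K$ is used independently in each round, the laws of all the reports under $\mathbf J=1$ and $\mathbf J=2$ are within total variation distance $C\sqrt T/M^{k+1}$. For $k=\infty$ they are identical.*

Theorem 2 gives the lifetime of the curve used in [2]. It also shows that the new curves inherit its invariance.

**Corollary 1.** *In the data-dependent model, if $Z=\emptyset$, the limit curve is $c^{(0)}_\eta$ for every horizon. Otherwise, let $m=\min_{\omega\in Z}r(\omega)$. The limit curve is $c^{(0)}_\eta$ for $T\ll M^{2m}$. For $T\gg M^{2m}$, every $\eta\ge4$ outside a discrete set, and all $\alpha<1$ close enough to $1$, we have $\limsup c^{\rm dep}_{\eta,M,T}(\alpha)<c^{(0)}_\eta(\alpha)$.*

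**Corollary 2.** *Suppose $c^{\rm dep}_{\eta,M,T}\to c^{(k)}_\eta$ on $(0,1)$. Let $Q_{\sf AD}$ be continuous and strictly increasing in both arguments, and let $\pi_M\in\Lambda^{\rm dep}$ maximize $Q_{\sf AD}(\mathsf{MMSE},\mathsf{PA})$ up to $o(1)$. Then every limit point $(v,\alpha)$ of $(\mathsf{MMSE}(\pi_M),\mathsf{PA}(\pi_M))$ with $\alpha>0$ satisfies $v=c^{(k)}_\eta(\alpha)$.*

The examples concern the data-dependent model. In the first two, $N=\eta-1\ge3$ is an integer.

**Example 1** (one drop). Let $\mathbf n$ be a sum of $m$ independent rounding errors, each uniform on $[-1/m,1/m]$. The only drop occurs at $T$ of order $M^{2m}$. At $\alpha=1$, the curve falls from $(N^2+\sigma^2)/4$ to
$$\tfrac14\Big(N^2-\tfrac Nm+\tfrac1{3m^2}+\sigma^2\Big),\qquad\sigma^2=\tfrac1{3m}.$$
For $m=1$ and $\eta=4$, these values are $7/3$ and $5/3$.

**Example 2** (infinitely many drops). Let $\mathbf n=\sum_{j\ge1}2^{-j}\mathbf s_j$ with $\mathbf s_j$ independent and uniform on $[-1,1]$. This is the Fabius–Rvachev distribution. Then $4c^{(0)}_\eta(1)=N^2+1/9$, and
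$$4c^{(k)}_\eta(1)=N^2-\frac N2+\frac7{36}+\frac{4^{-k}}6\qquad(k\ge1).$$
The curve therefore drops at each of $M^2,M^4,M^6,\dots$

**Example 3** (no drop). For $f(x)=\frac32(1-|x|)^2$ on $[-1,1]$, we have $\hat f(\xi)=6(\xi-\sin\xi)/\xi^3>0$. The one-round curve is asymptotically optimal at every horizon.

**Example 4** (exceeding the benchmark of [2]). Take uniform noise, thresholds in $[4,b]$, $Q_{\sf DC}=\mathsf{PA}-\mathsf{MMSE}$ and $Q_{\sf AD}=\mathsf{MMSE}+L\,\mathsf{PA}$. The one-round optimum $\mathsf U^*_{4,b}$ of [2] is at most $-4/3+o(1)$. Now let $T\gg M^2$ and $\eta=4$, and let the adversary optimize over the whole horizon. The DC's utility tends to $-2/3$ as $M\to\infty$ and then $L\to\infty$.

**Remark 1.** The upper bounds of Theorem 2 do not use the uniform law of the data. They need only $|\mathbf u_t|\le M$ and the independence of $\mathbf n_t$. They do require exact knowledge of the zeros of $\hat f$.

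**Remark 2.** The attack of Theorem 3 occasionally sends a report at distance of order $M$ from the data. Such reports are rejected, but they mask the evidence in the other rounds. Unbounded noise is necessary for the later steps. If $|\mathbf z_t|$ is bounded independently of $M$, then (4) is $O(M)$ on the realized reports for every multiplicity, and our proof gives the upper bound $c^{(\infty)}_\eta$ as soon as $T\gg M^2$.

**Remark 3.** We do not determine the limits inside the transition windows, where $T/M$ or $T/M^{2k}$ tends to a positive constant.

## V. Proof of Main Results

### A. Construction of hidden attacks

**Lemma 1.** *Let $\omega\in Z$ and $1\le j\le r(\omega)$, and let $b$ be $j$ times continuously differentiable. Then*
$$\Big|\int f(x-v)e^{i\omega v}b(v)\,dv\Big|\le\sup_{|v-x|\le1}|b^{(j)}(v)|.$$

*Proof.* Expand $b$ around $x$. By (2), the Taylor polynomial of degree $j-1$ contributes zero. On $|v-x|\le1$, the remainder is bounded by the right side. ∎

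Call a locally bounded measurable function $w:\mathbb R\to\mathbb C$ *admissible* if there is an $R$ with the following property. On each of $(R,\infty)$ and $(-\infty,-R)$, $w$ is a finite sum of terms
$$P(t)e^{i\omega t},\qquad \omega\in Z\setminus Z_k,\quad P\text{ a polynomial},\quad\deg P<r(\omega).\tag{7}$$
For $k=\infty$, this means that $w$ has compact support. By (2), the bounded function $f*w$ vanishes outside $[-R-1,R+1]$. Admissible functions form a vector space. It is closed under translation, reflection, conjugation, and convolution with bounded compactly supported functions.

**Lemma 2.** *Under the hypotheses of Theorem 3, there is a real, even, admissible $w$ such that $\tilde g=f*w$ is a probability density satisfying (5).*

*Proof.* Let $I$ be the $L^1$ closure of $\{f*w:w\text{ admissible}\}$. We first show $Z(I)\subseteq Z_k$.

For $\xi\notin Z$, take $w(t)=e^{-i\xi t}1_{[0,1]}(t)$. Then $\widehat{f*w}(\xi)=\hat f(\xi)\neq0$. For $\omega\in Z\setminus Z_k$ and $r=r(\omega)$, take $w(t)=t^{r-1}e^{-i\omega t}1\{t>0\}$. Then $f*w$ is supported in $[-1,1]$, and (2) gives
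$$\widehat{f*w}(\omega)=\mathbb E\Big[e^{i\omega\mathbf n}\int_{\mathbf n}^1(z-\mathbf n)^{r-1}dz\Big]=\frac1r\,\mathbb E[(1-\mathbf n)^re^{i\omega\mathbf n}]\ne0 .$$

Let $\rho$ be the uniform density on $[-s,s]$. By Fact 1, $g*\rho\in I$, so some admissible $w_0$ satisfies $\|f*w_0-g*\rho\|_1\le s^2$. Replacing $w_0$ by its real even part preserves this bound.

It remains to obtain positivity. Let $q\ge0$ be the negative part of $f*w_0$. It is even, bounded and compactly supported, and $\|q\|_1\le s^2$. Put $b=\frac1{2s}1_{[-1-s,1+s]}$, so that $f*b\ge\rho$. The function $w_1=w_0*\rho+q*b$ is real, even and admissible, and
$$f*w_1\ge(f*w_0+q)*\rho\ge0,\qquad \|f*w_1-g*\rho*\rho\|_1\le s^2+s(1+s).$$
As $s\to0$, the density $g*\rho*\rho$ converges weakly to $g$. Hence $w=w_1/\|f*w_1\|_1$ works for small $s$. ∎

**Proof of Theorem 3.** Take $w$, $R$ and $\tilde g$ from Lemma 2. Fix a smooth $\Phi:\mathbb R\to[0,1]$ that equals $1$ on $[-1+\epsilon,1-\epsilon]$ and vanishes outside $[-1+\epsilon/2,1-\epsilon/2]$. Put $\phi(u)=\Phi(u/M)$ and $D=[-M+1,M-1]$. Define
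$$G(u,y)=\phi(u)\int f(y-v)\,\phi(v)\,w(v-u)\,dv,\qquad E(u,y)=G(u,y)-\phi(u)^2\tilde g(y-u).$$
The kernel $G$ would make the two reports exactly exchangeable, but it can be negative. We will repair it while creating very little asymmetry. For large $M$, $E(u,y)$ vanishes unless $y\in D$ and $[u-1,u+1]\subseteq D$.

*Step 1: the size of $E$.* We have
$$E(u,y)=\phi(u)\int f(y-v)\,[\phi(v)-\phi(u)]\,w(v-u)\,dv .$$
Since $|\phi'|\le C/M$, this gives $|E|\le C/M$ when $|y-u|\le R+1$.

In each of the regions $y-u>R+1$ and $y-u<-R-1$, we have $\tilde g(y-u)=0$. There, by (7), $E$ is a finite sum of terms
$$e^{-i\omega u}\phi(u)F(u,y),\qquad F(u,y)=\int f(y-v)e^{i\omega v}\phi(v)P(v-u)\,dv.\tag{8}$$
Write $r=r(\omega)$. For all $l\ge0$, we have $|\phi^{(l)}|\le C_lM^{-l}$, and $|P^{(l)}(t)|\le C_lM^{r-1-l}$ when $|t|\le2M$. By Leibniz's rule, for $|u|\le M$, the $r$-th derivative in $v$ of $\phi(v)P^{(j)}(v-u)$ is $O(M^{-1-j})$. Lemma 1 then gives
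$$|\partial_u^jF(u,y)|=O(M^{-1-j})\qquad\text{for each }j\ge0,\tag{9}$$
uniformly in $y$ and $|u|\le M$. In particular, $|E|\le A/M$ everywhere, for a constant $A\ge1$.

*Step 2: removing the far part of $E$.* Let $\gamma=\epsilon/(12A)$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$E_1(u,y)=E(u,y)\,\zeta\Big(\frac{y-u}{\gamma M}\Big),\qquad E_2=E-E_1,$$
and assume $\gamma M>R+1$. If $k=\infty$, then $E_2=0$.

For finite $k$, (8) and (9) show that $E_2(\cdot,y)$ is a sum of a fixed number of terms $e^{-i\omega u}b(u)$, with $b$ smooth and $|b^{(j)}|=O(M^{-1-j})$ uniformly in $y$. Every frequency that occurs has $r(-\omega)\ge k+1$. Lemma 1 with $j=k+1$ therefore yields
$$\Big|\int f(x-u)E_2(u,y)\,du\Big|\le CM^{-k-2}.\tag{10}$$
This integral vanishes for $(x,y)\notin D^2$.

*Step 3: covering the near part of $E$.* For $|u|\le M$, let
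$$H(u,y)=\frac1M\int_{-M}^Mf(y-v)\big(A\,1\{|u-v|\le3\gamma M\}+\gamma\big)\,dv .$$
If $y\in D$, then $H\ge\gamma/M$. If in addition $|y-u|\le2\gamma M$, then $H\ge(A+\gamma)/M$. Thus the kernel $K_0=G-E_2+H$ satisfies
$$K_0=\phi(u)^2\tilde g(y-u)+E_1+H\ \ge\ \phi(u)^2\tilde g(y-u)+\frac\gamma M1_D(y).\tag{11}$$
Also,
$$\int K_0(u,y)\,dy\le1+4A\gamma+6A\gamma+2\gamma\le1+\epsilon .$$
Hence $d(u)=1-(1-\epsilon)\int K_0(u,y)\,dy$ is nonnegative, and
$$K(u,y)=(1-\epsilon)K_0(u,y)+d(u)f(y-u)$$
is a probability density in $y$ that satisfies (6).

*Step 4: indistinguishability.* The density of $(\mathbf y_h,\mathbf y_a)$ is
$$p(x,y)=\frac1{2M}\int_{-M}^Mf(x-u)K(u,y)\,du .$$
Each of $G$, $H$ and $d(u)f(y-u)$ contributes an integral of $f(x-u)f(y-v)$ against a signed measure that is symmetric in $(u,v)$. These contributions are symmetric in $(x,y)$. If $k=\infty$, then $p$ is symmetric and we are done.

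Otherwise, by (10), $p(x,y)-p(y,x)$ vanishes outside $D^2$ and is $O(M^{-k-3})$ on $D^2$. By (11), $p\ge(1-\epsilon)\gamma/(2M^2)$ on $D^2$. Therefore
$$\iint_{D^2}\frac{(p(x,y)-p(y,x))^2}{p(y,x)}\,dx\,dy\le C\,M^2\cdot M^{-2k-6}\cdot M^2=CM^{-2k-2}.$$
This $\chi^2$-divergence bounds the relative entropy between the two laws of one round. Additivity over rounds and Pinsker's inequality complete the proof. ∎

### B. Lower bounds in Theorems 1 and 2

The next lemma extends to many rounds the near-optimality of the midpoint against symmetric noise, which underlies (1) and is due to [1].

**Lemma 3.** *Suppose the adversary uses, independently in each round, a kernel satisfying (6) for an even density $\tilde g$. Suppose the laws of all the reports under $\mathbf J=1,2$ are within total variation distance $\delta\le1$. Then $|\Pr(\mathcal A_t)-\mathsf a(\tilde g)|\le2\epsilon$, and every estimator satisfies*
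$$\mathbb E[(\hat{\mathbf u}_t-\mathbf u_t)^21_{\mathcal A_t}]\ge(1-\delta)(1-\epsilon)\Big(1-\epsilon-\frac{\eta+1}M\Big)\mathsf v(\tilde g).$$

*Proof.* The law of $\mathbf z_t$ dominates $(1-\epsilon)^2\tilde g$, which gives the first claim.

The two laws of the earlier reports dominate a common measure of mass $1-\delta$. Given $\mathbf J$, round $t$ is independent of those reports. At the cost of the factor $1-\delta$, it therefore suffices to consider one round with uniform $\mathbf J$.

Let $\bar y=(y_1+y_2)/2$ and $M'=(1-\epsilon)M-\eta-1$, which we may assume positive. On the region $|y_1-y_2|\le\eta$, $|\bar y|\le M'$, the joint density of $(\mathbf u,\mathbf y_1,\mathbf y_2)$ is at least
$$\frac{1-\epsilon}{4M}\big[f(y_1-u)\tilde g(y_2-u)+\tilde g(y_1-u)f(y_2-u)\big]$$
for every real $u$. Indeed, the bracket vanishes unless $|u|\le(1-\epsilon)M$. The bracket is invariant under $u\mapsto2\bar y-u$, so the squared error integrated against it is least for the estimate $\bar y$. Integrating over the region gives $\frac{1-\epsilon}{4M}\cdot2M'\cdot2\mathsf v(\tilde g)$. ∎

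Now we prove the lower bounds. Fix $\alpha'\in(\alpha,1)$ and a pair $(g,g')$ that is feasible in (3) at $\alpha'$, with $g\in\mathcal G_k$. Symmetrize $g$, and add mass to $g'$ at the point $\eta+2$ until $|g|+|g'|=1$. Neither operation affects feasibility or the objective.

Let $\theta=|g|$. The adversary tosses one coin before the first round. With probability $\theta$, it always uses the kernel of Theorem 3 for $g/\theta$. Otherwise, it draws its noises independently from $g'/(1-\theta)$. We reveal the coin to the DC, and in the second case we also reveal $\mathbf J$. This can only lower the error.

In the first case, Lemma 3 applies with $\delta\to0$, provided $T\ll M^{2k+2}$ or $k=\infty$.

In the second case, earlier rounds carry no further information. Given $\mathbf y_h=y$ with $|y|\le M-1$, the pair $(\mathbf n,\mathbf z)$ retains its product law, and any estimate has the form $y-\psi_y(\mathbf z-\mathbf n)$. The error is thus at least $(1-1/M)\,\mathsf v^\circ(g')/(1-\theta)$.

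Combining the two cases with (5), we get $|\mathsf{PA}-\alpha'|\le3\epsilon$ and
$$\mathsf{PA}\cdot\mathsf{MMSE}\ge\mathsf v(g)+\mathsf v^\circ(g')-(2B+1)\epsilon-o(1).$$
For small $\epsilon$, we have $\mathsf{PA}\ge\alpha$. Let $M\to\infty$ and then $\epsilon\to0$, take the supremum over $(g,g')$, and let $\alpha'\downarrow\alpha$. This proves part 1 of Theorem 2.

With $g=0$, the strategy lies in $\Lambda^{\rm ind}$. This gives the lower bound $c^\circ_\eta$ of Theorem 1, for every $T$.

For $T\ll M$, take $k=0$ and use the data-independent kernel $K(u,y)=\tilde g(y-u)$ instead. On $D^2$, the density $p(x,y)=(f*\tilde g)(y-x)/(2M)$ is symmetric. Its mass outside $D^2$ is $O(1/M)$, since $\tilde g$ has compact support. Hence $\delta\le CT/M\to0$, and the same argument gives the lower bound $c^{(0)}_\eta$. ∎

### C. Upper bounds in Theorems 1 and 2

Let $\bar\nu$ be the average law of the $\mathbf z_t$. The midpoint has mean squared error $\mathsf v(\bar\nu)/\mathsf a(\bar\nu)$, and $\mathsf{PA}=\mathsf a(\bar\nu)$. This gives the upper bound $c^{(0)}_\eta$ in both models, for every $T$.

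For the other bounds, run Algorithm 1. Let $\boldsymbol\tau$ be the round in which a node is flagged, or $T$ if none is. Define
$$\nu=\frac1T\sum_t\Pr(t\le\boldsymbol\tau,\ \mathbf z_t\in\cdot\,),\qquad\nu'=\frac1T\sum_t\Pr(t>\boldsymbol\tau,\ \mathbf z_t\in\cdot\,).$$
These measures do not depend on $\psi$, and $|\nu|+|\nu'|=1$.

Let $\mathcal F_t$ be generated by $\mathbf J$, the earlier rounds and $\mathbf z_t$, together with $\mathbf u_t$ in the data-dependent model. Write $\mathbb E_t$ for expectation given $\mathcal F_t$. Then $\{t\le\boldsymbol\tau\}\in\mathcal F_t$, and $\mathbf n_t$ is independent of $\mathcal F_t$. In the data-independent model, so is the pair $(\mathbf u_t,\mathbf n_t)$.

**Lemma 4.** *Suppose $0<W\le T$ and every $\Psi\in\mathcal P$ satisfies*
$$|\Psi|\le W,\qquad\mathbb E_t\Psi(\mathbf y_{h,t},\mathbf y_{a,t})=0,\qquad\mathbb E_t|\Psi(\mathbf y_{h,t},\mathbf y_{a,t})|^2\le W.$$
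*Let $\beta=(W/T)^{1/4}$. Then $\mathsf{PA}=\mathsf a(\nu)+\mathsf a(\nu')$,*
$$\mathsf{PA}\cdot\mathsf{MMSE}\le\mathsf v(\nu)+\mathsf v^\circ(\nu')+4B|\mathcal P|\beta^2,\tag{12}$$
*and, for every $\Psi\in\mathcal P$,*
$$\Big|\frac1T\,\mathbb E\sum_{t\le\boldsymbol\tau}\mathbb E_t\Psi(\mathbf y_{a,t},\mathbf y_{h,t})\Big|\le2\beta.\tag{13}$$

*Proof.* The formula for $\mathsf{PA}$ follows by conditioning on $\mathcal F_t$.

The honest node's scores are martingales, and its reports are always in range. By Doob's inequality, it is flagged with probability at most $|\mathcal P|\,TW/(\beta T)^2=|\mathcal P|\beta^2$.

Rounds up to $\boldsymbol\tau$ contribute $\mathsf v(\nu)$ to the average error. Rounds after a correct flag contribute at most the integral defining $\mathsf v^\circ(\nu')$, evaluated at $\psi$. After a wrong flag, each accepted round has squared error at most $(\eta+2)^2=4B$. Taking the infimum over $\psi$ gives (12).

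Finally, the adversary's score at time $\boldsymbol\tau$ has modulus at most $\beta T+W\le2\beta T$. Taking its expectation gives (13). ∎

**Lemma 5.** *Let $\mathcal G$ be a convex cone. Suppose that, for every $\epsilon>0$, Lemma 4 applies with $|\mathcal P|$ fixed and $W\ll T$. Suppose also that, for all large $M$ and every strategy, some $g\in\mathcal G$ satisfies*
$$|g|\le|\nu|+\epsilon,\qquad|\mathsf a(g)-\mathsf a(\nu)|\le\epsilon,\qquad\mathsf v(\nu)\le\mathsf v(g)+\epsilon.\tag{14}$$
*Then the upper limit of the $T$-round curve at $\alpha$ is at most $c_\eta[\mathcal G](\alpha)$.*

*Proof.* Let $\mathsf{PA}\ge\alpha>\epsilon$. Put $\alpha'=(\alpha-\epsilon)/(1+\epsilon)$ and $s=\mathsf a(g)+\mathsf a(\nu')$, so that $|s-\mathsf{PA}|\le\epsilon$. Since $\alpha'/s\le1/(1+\epsilon)$, the pair $\frac{\alpha'}s(g,\nu')$ is feasible in (3) at $\alpha'$. By (12),
$$\mathsf{MMSE}\le\Big(1+\frac\epsilon\alpha\Big)c_\eta[\mathcal G](\alpha')+\frac{\epsilon+o(1)}\alpha .$$
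Let $M\to\infty$ and then $\epsilon\to0$. ∎

Now we prove part 2 of Theorem 2 for $k\ge1$. Let $\rho_s$ be the Fejér density, with $\hat\rho_s(\xi)=(1-|\xi|/s)_+$. Choose $\Omega$ so large that convolution with $\rho_\Omega$ changes each of $\mathsf a$ and $\mathsf v$ by at most $\epsilon/2$, uniformly. Let $\mathcal P$ consist of the functions (4) for $\omega$ in the finite set $Y=Z_k\cap[-\Omega,\Omega]$.

Drop the index $t$ and write $r=r(\omega)$. The indicator in (4) equals $\mathbf i=1\{|\mathbf y_a|\le M+1\}$, which is $\mathcal F_t$-measurable. By (2),
$$\mathbb E_t\Psi_\omega(\mathbf y_h,\mathbf y_a)=\mathbf i\,\mu_\omega^{-1}\,\mathbf y_a\,\mathbb E_t\big[(\mathbf z-\mathbf n)^{r-1}e^{i\omega(\mathbf n-\mathbf z)}\big]=0,$$
$$\mathbb E_t\Psi_\omega(\mathbf y_a,\mathbf y_h)=\mathbf i\,\mu_\omega^{-1}\,\mathbb E_t\big[(\mathbf u+\mathbf n)(\mathbf n-\mathbf z)^{r-1}e^{i\omega(\mathbf z-\mathbf n)}\big]=\mathbf i\,e^{i\omega\mathbf z}.$$
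Lemma 4 applies with $W=CM^{2k'}\ll T$, where $k'$ is the largest multiplicity in $Y$, or $0$ if $Y$ is empty. At most one round up to $\boldsymbol\tau$ has $\mathbf i=0$. Hence (13) gives
$$|\hat\nu(\omega)|\le2\beta+1/T\qquad(\omega\in Y).$$

We turn these finitely many approximate constraints into exact membership in $\mathcal G_k$. Let $\kappa>0$ be smaller than all distances between distinct points of $Y\cup\{0\}$, and put
$$\lambda(dz)=\rho_\kappa(z)\sum_{\omega\in Y}\big(|\hat\nu(\omega)|-\hat\nu(\omega)e^{-i\omega z}\big)\,dz .$$
Pairing $\omega$ with $-\omega$ shows that $\lambda$ is real and nonnegative. It satisfies $\hat\lambda=-\hat\nu$ on $Y$. Its mass is $\sum_{\omega\in Y}|\hat\nu(\omega)|$, which tends to zero uniformly over strategies.

Let $g=(\nu+\lambda)*\rho_\Omega$. Then $\hat g$ vanishes on $Y$ and outside $[-\Omega,\Omega]$, so $g\in\mathcal G_k$. It satisfies (14) for large $M$, and Lemma 5 gives the bound. ∎

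Next we prove the upper bound of Theorem 1 for $T\gg M$. Choose nonnegative, compactly supported $C^1$ functions $\chi_1$ and $\chi_2$ that are uniformly within $\epsilon/3$ of $\mathsf a$ and $B\mathsf a-\mathsf v$, respectively. For $\chi\in\{\chi_1,\chi_2\}$, use
$$\Psi(y,y')=2M\chi'(y-M)-\chi(f).$$
For every real $x$,
$$\mathbb E[2M\chi'(\mathbf u+x-M)]=\chi(x)-\chi(x-2M),\qquad\mathbb E[(2M\chi'(\mathbf u+x-M))^2]\le2M\|\chi'\|_2^2 .$$
For large $M$ we have $\chi(\mathbf n-2M)=0$, so Lemma 4 applies with $W=CM$. Since $\chi\ge0$, (13) implies
$$\chi(\nu)\ge|\nu|\,\chi(f)-2\beta .$$
Now use $\mathsf a(f)=1$ and $\mathsf a(\nu)\le|\nu|$. For large $M$, the two choices of $\chi$ give $\mathsf a(\nu)\ge|\nu|-\epsilon$ and $\mathsf v(\nu)\le|\nu|\mathsf v(f)+\epsilon$. Thus (14) holds with $g=|\nu|f$, and Lemma 5 applies to the cone $\{\theta f:\theta\ge0\}$.

This cone has the curve $c^\circ_\eta$. To see this, let $\mathbf n,\mathbf z$ be independent with density $f$. The map $(n,z)\mapsto(-z,-n)$ preserves their joint law and their difference, so $\mathbb E[\mathbf n+\mathbf z\mid\mathbf z-\mathbf n]=0$. Hence $\psi(d)=-d/2$ is optimal and $\mathsf v(f)=\mathsf v^\circ(f)$. Superadditivity then gives $\mathsf v(\theta f)+\mathsf v^\circ(g')\le\mathsf v^\circ(\theta f+g')$, so the pair $(0,\theta f+g')$ is at least as good in (3). ∎

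The last assertion of Theorem 2 rests on the following lemma, which we also need for the examples.

**Lemma 6.** *Let $\eta\ge4$ and $N=\eta-1$. The curve $c^{(k)}_\eta$ is unchanged if, in (3), we require $g'=0$, or if we replace $\mathsf v^\circ(g')$ by $\mathsf a(g')$. Moreover,*
$$4c^{(k)}_\eta(1)=\sigma^2+\max\Big\{\int z^2g(dz):\ g\in\mathcal G_k\text{ a probability measure on }[-N,N]\Big\}.\tag{15}$$

*Proof.* We have $\mathsf a(z)=1$ exactly when $|z|\le N$, and in that case $4\mathsf v(z)=z^2+\sigma^2$. The law $f_1$ of $\eta-2+\mathbf n$ lies in every $\mathcal G_k$. It has $\mathsf a(f_1)=1$ and $\mathsf v(f_1)\ge1$. The pair $(g+\mathsf a(g')f_1,0)$ is therefore feasible whenever $(g,g')$ is, and its value is at least $\mathsf v(g)+\mathsf a(g')$. Since $\mathsf v^\circ\le\mathsf a$, the three suprema agree.

In (15), the inequality $\ge$ follows by using $\alpha g$ in (3). Conversely, take asymptotically optimal $g_j\in\mathcal G_k$ with $|g_j|\le1$ and $\mathsf a(g_j)\to1$. Since $\mathsf a$ has compact support, a subsequence converges weakly to a probability measure $g$. This limit lies in $\mathcal G_k$, has $\mathsf a(g)=1$, and satisfies $\mathsf v(g)=c^{(k)}_\eta(1)$. ∎

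With $\psi=0$, Algorithm 1 does not depend on the adversary, and its error obeys (12) with $\mathsf a(\nu')$ in place of $\mathsf v^\circ(\nu')$. By Lemma 6, the proof of Lemma 5 is unaffected when $\eta\ge4$. This completes the proof of Theorem 2. ∎

### D. Corollaries and examples

**Proof of Corollary 1.** If $Z=\emptyset$, then $c^{(\infty)}_\eta=c^{(0)}_\eta$. Otherwise $c^{(m-1)}_\eta=c^{(0)}_\eta$. Theorem 2 gives the first two claims.

Take $\omega\in Z_m$, and suppose $\cos(\omega N)\neq0$, where $N=\eta-1\ge3$. Then no probability measure on $\{-N,N\}$ lies in $\mathcal G_m$. The maximum in (15) is thus below $N^2$ for $k=m$, while it equals $N^2$ for $k=0$. Continuity in $\alpha$ and Theorem 2 finish the proof. ∎

**Proof of Corollary 2.** Write $c=c^{(k)}_\eta$. For every $\alpha'\in(0,\alpha)$, convergence of the curves gives $v\le c(\alpha')$. Near-optimality gives $Q_{\sf AD}(v,\alpha)\ge Q_{\sf AD}(c(\alpha'),\alpha')$. Let $\alpha'\uparrow\alpha$ and use strict monotonicity. ∎

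**Example 1.** Here $Z=\pi m\mathbb Z\setminus\{0\}$, and every zero has multiplicity $m$. So $c^{(m-1)}_\eta=c^{(0)}_\eta$ and $c^{(m)}_\eta=c^{(\infty)}_\eta$. A probability measure lies in $\mathcal G_m$ exactly when it is uniform modulo $2/m$.

Let $d(z)$ be the distance from $z$ to $N+\frac2m\mathbb Z$, a set that contains both $N$ and $-N$. Then $|z|\le N-d(z)$ on $[-N,N]$. Under any such measure, $d$ is uniform on $[0,1/m]$. The maximum in (15) is therefore at most $N^2-N/m+1/(3m^2)$. The uniform law on $\{N-1/m\le|z|\le N\}$ attains it.

**Example 2.** Here $\sigma^2=1/9$ and
$$\hat f(\xi)=\prod_{j\ge1}\frac{\sin(2^{-j}\xi)}{2^{-j}\xi}.$$
For finite $k\ge1$, it follows that $Z_k=\{2\pi l:l\in\mathbb Z,\ 2^k\nmid l\}$. A measure lies in $\mathcal G_k$ exactly when its image modulo $1$ is invariant under the shift by $2^{-k}$.

Let $d(z)$ be the distance from $z$ to $\mathbb Z$. Again $|z|\le N-d(z)$ on $[-N,N]$, and every class modulo $1$ has a representative that attains equality. On each orbit of the shift, $d$ averages $1/4$, because $d(z)+d(z+1/2)=1/2$.

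The orbit average of $d^2$ is a convex function of the offset in $[0,2^{-k}]$, with equal values at the two ends. It is therefore largest at offset $0$, where it equals $1/12+4^{-k}/6$. The maximum in (15) is thus $N^2-N/2+1/12+4^{-k}/6$, attained by the uniform law on representatives of that orbit.

**Example 4.** In one round, best responses lie on $c_\eta$ [2, Sec. III]. By (1), $c_\eta\ge7/3-o(1)$ uniformly for $\eta\in[4,b]$. This gives $\mathsf U^*_{4,b}\le-4/3+o(1)$.

For $T\gg M^2$ and $\eta=4$, the limit curve is $c^{(1)}_4$. The adversary can secure utility $L$ by sending zero noise, and $\mathsf{MMSE}\le B=9$. Hence every limit point of its near-optimal responses has $\alpha\ge1-9/L$. By Corollary 2, the DC's limiting utility is $\alpha-c^{(1)}_4(\alpha)$, which tends to $1-5/3=-2/3$ as $L\to\infty$.
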